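\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\D}{\mathsf{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\seed}{\mathrm{seed}}
\newcommand{\Leaf}{\mathtt{Leaf}}
\newcommand{\JoinOp}{\mathtt{Join}}
\newcommand{\IV}[1]{\mathtt{IntroVertex}\{#1\}}
\newcommand{\FV}[1]{\mathtt{ForgetVertex}\{#1\}}
\newcommand{\IE}[1]{\mathtt{IntroEdge}\{#1\}}
\newcommand{\Simple}{\mathrm{Simple}}
\newcommand{\heading}[1]{\par\medskip\noindent\textbf{#1.}}

\title{Canonization and Saturation in\\Width-Based Automated Theorem Proving}
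\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In width-based automated theorem proving, a conjecture is described by dynamic programming algorithms, called DP-cores, and is tested on all graphs of treewidth at most $k$ by exploring sets of local witnesses. De Oliveira Oliveira and Urmian proved that the states of this exploration can be canonized if the core is coherent, respects the interface, has identity cleaning, and carries a witness action. Their search is doubly exponential in the bit-length $\beta$ of a witness. We strengthen their theorem in two ways. First, we show that coherence alone suffices. Second, we remove one exponential for conjectures $P_1\rightarrow P_2$ on simple graphs in which $P_1$ is closed under duplicating sets of vertices and $P_2$ is closed under induced subgraphs. If both properties have coherent cores with identity cleaning and $\beta$-bit witnesses, then $2^{O(\beta+k)}$ operations on witnesses decide the conjecture at treewidth $k$, and a conjecture that fails there has a canonized refutation of length $2^{O(\beta+k)}$.

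As an application, we test the optimal coloring bound for triangle-free graphs of treewidth $k$ in time $2^{O(k^2)}$, and we prove that the earlier search stores $2^{\Omega(2^k/k^{3/2})}$ states on this statement, whichever coloring core it uses. We also show that neither closure assumption can be dropped. Degree bounds, such as the one in Reed's conjecture, are not closed under duplication and fall outside our second result.
\end{abstract}

\section{Introduction}

Width-based automated theorem proving attacks a conjecture one width at a time. For a graph property and an integer $k$, the task is to confirm that all graphs of treewidth at most $k$ have the property, or to exhibit one that does not. De Oliveira Oliveira and Vadiee~\cite{OV} proposed to describe the property by a dynamic programming algorithm, called a DP-core. A core assigns a set of local witnesses to each decomposition, and the test explores all sets that can occur. When witnesses have $\beta$ bits and the sets have at most $\mu$ members, this takes time roughly $2^{O(\beta\mu)}$, which in general is $2^{2^{O(\beta)}}$.

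Many questions in graph theory are naturally indexed by the width. For instance, Dvo\v{r}\'ak and Kawarabayashi~\cite{DK} determined the largest chromatic number of a triangle-free graph of treewidth $k$, and asked for the corresponding value for $K_t$-free graphs.

De Oliveira Oliveira and Urmian~\cite{OU} recently added two reductions to the search, both implemented in the engine \textsc{TreeWidzard}~\cite{TW}. The first identifies states that differ by a renaming of labels. The second stops expanding a state once it violates a subgraph-closed premise. Their main theorem concerns the first reduction. It says that a canonized refutation exists exactly when there is a counterexample of treewidth at most $k$, provided that the core is coherent, is interface-respecting, has identity cleaning, and is equipped with a witness action.

Two limitations remain. The theorem excludes cores that discard redundant witnesses, such as those built on the rank-based method~\cite{BCKN}, where the witnesses retained depend on an ordering of the labels. More seriously, canonization divides the number of states by at most $(k+1)!$, so the double exponential survives.

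\subsection{Our Results}

We address both limitations. Theorem~\ref{thm:canon} shows that canonized refutations are sound and complete for every coherent core. The other three hypotheses of~\cite{OU} disappear because we rename decompositions instead of witnesses. When those hypotheses do hold, we recover the theorem of~\cite{OU} (Proposition~\ref{prop:recover}).

Our main result, Theorem~\ref{thm:main}, adds a single-exponential bound. It applies to statements $P_1\rightarrow P_2$ about simple graphs, where the premise $P_1$ is closed under duplication, the conclusion $P_2$ is hereditary, and both have coherent cores with identity cleaning and bit-length $\beta$. The cores may be nondeterministic, and nothing is assumed about the meaning of their witnesses. In this setting $2^{O(\beta+k)}$ operations decide the statement at treewidth $k$, and a false statement has a canonized refutation of length $2^{O(\beta+k)}$. The algorithm, which we call \emph{saturation}, does not enumerate sets of witnesses. It keeps one decomposition for each witness of the premise and enlarges it for a fixed number of rounds.

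Admissible premises include $K_t$-freeness, lower bounds on odd girth or minimum degree, bridgelessness, and the negation of any hereditary property. Admissible conclusions include proper, acyclic and defective colorability, and the existence of a partition into a given number of induced forests. Boolean combinations of properties closed under inverse homomorphisms are covered as well (Corollary~\ref{cor:boolean}).

The gain is real. On the theorem of Dvo\v{r}\'ak and Kawarabayashi, the search of~\cite{OU} with both reductions stores $2^{\Omega(2^k/k^{3/2})}$ states for every choice of coloring core (Theorem~\ref{thm:separation}), whereas saturation takes time $2^{O(k^2)}$. Theorem~\ref{thm:lower} shows that our bound on refutation length has the right dependence on $\beta$, and that the length becomes doubly exponential if either closure assumption is removed. Premises that bound the degree or exclude a minor are generally not closed under duplication, so we obtain no speed-up for the conjectures of Reed and Hadwiger.

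The closest earlier algorithms treat conclusions of the form ``$G$ has a homomorphism to $H$''. They include the existential pebble game~\cite{DKV}, the criteria for bounding graphs of small treewidth and large odd girth~\cite{BFN,CN,HB}, and the on-line coloring game of~\cite{DK}. For plain coloring of $K_t$-free graphs, a single-exponential test can also be extracted from that game. These arguments rely on the fact that homomorphisms agreeing on a separator can be glued together. A general core has no such property.

Several ingredients come from automata theory. Comparing decompositions through their contexts is the Myhill--Nerode method for graphs~\cite{FL}, and chains in the resulting order were used by Lagergren~\cite{Lag} to bound obstructions. Antichain algorithms~\cite{DDHR,BHHTV} discard dominated states, but have no polynomial guarantee, as inclusion of tree automata is EXPTIME-complete~\cite{Seidl}. Our use of short chains and of closed walks is modeled on the treatment of subword-closed languages~\cite{BLS,GSZ}. To our knowledge, no single-exponential test was known for general cores with the closure properties above.

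\section{Preliminaries}

\heading{Basic notation}
We write $[n]=\{1,\dots,n\}$. Throughout, $k\ge 0$ is the width, and the elements of $[k+1]$ are called \emph{labels}. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\heading{Graphs and properties}
Graphs are finite and loopless, and may have parallel edges. A \emph{property} is a class of graphs closed under isomorphism, and $\Simple$ is the property of having no parallel edges. Boolean connectives on properties have their usual meaning.

\heading{Duplication}
Let $G$ be a simple graph and $X\subseteq V(G)$. The graph $G^X$ arises from $G$ by adding a disjoint copy of $G[X]$ and joining the copy of each $x\in X$ to the neighbors of $x$ outside $X$. A property $P$ is \emph{closed under duplication} if $G^X\in P$ for every simple $G\in P$ and every $X\subseteq V(G)$. It is \emph{hereditary} if it contains all induced subgraphs of its simple members.

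We say that $P$ is \emph{closed under inverse homomorphisms} if a simple graph belongs to $P$ whenever it has a homomorphism to a simple member of $P$. Such a property is hereditary. It is also closed under duplication, because $G^X$ maps to $G$. Since $G$ is an induced subgraph of $G^X$, the negation of a hereditary property is closed under duplication too.

\section{Instructive Dynamic Programming Cores}

We recall the formalism of~\cite{OV,OU}. A \emph{term} $\tau$, also called a $k$-instructive tree decomposition, constructs a graph $\G(\tau)$ and a \emph{bag} $B(\tau)\subseteq[k+1]$. Each label in the bag names its own vertex. These vertices are \emph{active}, and the others are \emph{inactive}. Terms are formed from five kinds of instructions.
\begin{enumerate}
\item $\Leaf$ constructs the empty graph with the empty bag.
\item $\IV{u}$, for $u$ outside the bag, adds an isolated vertex named $u$.
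\item $\FV{u}$, for $u$ in the bag, removes $u$ from the bag and leaves the graph unchanged.
\item $\IE{u,v}$, for distinct $u,v$ in the bag, adds an edge between the vertices they name.
\item $\JoinOp(\sigma,\tau)$, for terms with equal bags, takes the disjoint union of the two graphs and identifies vertices with the same name.
\end{enumerate}
We abbreviate $\JoinOp(\sigma,\tau)$ by $\sigma\oplus\tau$ and associate $\oplus$ to the left. The sets of active vertices at the nodes of $\tau$ form a tree decomposition of $\G(\tau)$.

\begin{lemma}[\cite{OV}]\label{lem:tw}
A graph has treewidth at most $k$ if and only if it is isomorphic to $\G(\tau)$ for some term $\tau$.
\end{lemma}

A \emph{context} $C$ is a term with a single hole of a prescribed bag, and $C[\tau]$ is the result of filling the hole with a term $\tau$ of that bag. Whenever we write $C[\tau]$, the bags are assumed to match. Up to isomorphism, $\G(C[\tau])$ depends on $\tau$ only through $\G(\tau)$ and the names of its active vertices.

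\begin{definition}[DP-Cores]
A \emph{core} $\D$ specifies, for each $k$, a set $\W$ of binary strings called \emph{witnesses}, a subset of \emph{final} witnesses, and a finite subset of \emph{initial} witnesses. For each unary instruction it specifies a transition from witnesses to finite sets of witnesses, and for $\JoinOp$ a transition from pairs of witnesses to finite sets of witnesses. Finally, it specifies a \emph{cleaning function} from finite sets of witnesses to finite sets of witnesses.
\end{definition}

The set $\Gamma(\tau)\subseteq\W$ is computed bottom-up. For $\tau=\Leaf$ it is the set of initial witnesses. At any other node, we apply the transition to all witnesses of the child, or to all pairs of witnesses of the two children, take the union of the results, and apply the cleaning function. The \emph{state} of $\tau$ is $\st(\tau)=(B(\tau),\Gamma(\tau))$. The core \emph{accepts} $\tau$ if $\Gamma(\tau)$ contains a final witness, and \emph{rejects} it otherwise.

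The core is \emph{coherent} if acceptance depends only on the isomorphism type of $\G(\tau)$, across all widths. It then defines a property $\GG(\D)$, and it accepts $\tau$ exactly when $\G(\tau)\in\GG(\D)$. It has \emph{identity cleaning} if its cleaning function is the identity. In that case $w\in\Gamma(\tau)$ exactly when there is a \emph{run} ending in $w$, that is, a choice of one witness per node that follows the transitions and is initial at the leaves.

A core has \emph{bit-length} $\beta$ at width $k$ if its witnesses for that width have length at most $\beta$. We take $\beta\geq 1$. In running times we assume that the initial set, one transition on individual witnesses, and the finality test are computable in time $2^{O(\beta+k)}$.

Coherent cores with identity cleaning can be combined in two ways. For a conjunction, use tuples of witnesses with componentwise transitions, and call a tuple final if all its components are final. For a disjunction, use the disjoint union of the witness sets, where joining witnesses of different cores gives $\emptyset$.

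\section{Symmetry Breaking for Coherent Cores}
\label{sec:canon}

In this section $\D$ is any coherent core. Its cleaning function is arbitrary, and its witness sets may be infinite.

\subsection{Renamings and Equivalent Terms}

For a permutation $\pi$ of $[k+1]$, let $\pi\tau$ be the term obtained by replacing each label $u$ in $\tau$ by $\pi(u)$. Instructions and contexts are renamed in the same way. Then $\G(\pi\tau)\cong\G(\tau)$ and $\pi(C[\tau])=(\pi C)[\pi\tau]$.

Write $\sigma\approx\tau$ if the two terms have the same bag and, for every context $C$, the graph $\G(C[\sigma])$ lies in $\GG(\D)$ exactly when $\G(C[\tau])$ does.

\begin{lemma}\label{lem:equiv}
If $\st(\sigma)=\st(\tau)$, then $\sigma\approx\tau$. If $\sigma\approx\tau$, then $C[\sigma]\approx C[\tau]$ and $\pi\sigma\approx\pi\tau$ for every context $C$ and permutation $\pi$.
\end{lemma}
\begin{proof}
The set $\Gamma(C[\tau])$ is determined by $C$ and $\Gamma(\tau)$, so the first claim follows from coherence. The claim about $C$ holds because contexts compose. The claim about $\pi$ holds because $\G(C[\pi\sigma])\cong\G((\pi^{-1}C)[\sigma])$ for every $C$, and likewise for $\tau$.
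\end{proof}

\subsection{Canonized Refutations}

As in~\cite{OU}, order states lexicographically, comparing bags first. Define
\[
\can(\tau)=\min_{\pi}\ \st(\pi\tau),
\]
and call $\tau$ \emph{canonical} if $\st(\tau)=\can(\tau)$. Every term has a canonical renaming.

\begin{definition}[Canonized Refutation]\label{def:ref}
A \emph{canonized derivation} is a sequence $\tau_0,\dots,\tau_m$ of canonical terms with pairwise distinct states, such that $\tau_0=\Leaf$ and each later $\tau_i$ has the form
\[
\pi\bigl(a(\tau_j)\bigr)\qquad\text{or}\qquad \pi\bigl(\tau_j\oplus\pi'\tau_l\bigr),
\]
where $j,l<i$, $a$ is a unary instruction, and $\pi,\pi'$ are permutations. Its \emph{length} is $m+1$. It is a \emph{canonized $(k,\D)$-refutation} if $\D$ rejects $\tau_m$.
\end{definition}

Each entry is specified by one instruction, at most two indices, and at most two permutations. The terms themselves need not be written out.

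\begin{theorem}\label{thm:canon}
Let $\D$ be a coherent core. A canonized $(k,\D)$-refutation exists if and only if some graph of treewidth at most $k$ lies outside $\GG(\D)$. Moreover, if $\D$ rejects a term with $s$ distinct subterms, then there is such a refutation of length at most $s$.
\end{theorem}
\begin{proof}
The last term of a refutation constructs a graph of treewidth at most $k$, and by coherence this graph lies outside $\GG(\D)$. By Lemma~\ref{lem:tw}, the converse follows from the last assertion, which we now prove.

Let $\sigma$ be rejected. List its distinct subterms as $\sigma_1=\Leaf,\sigma_2,\dots,\sigma_s=\sigma$, with children before parents. We construct, for $i=1,\dots,s$, a canonized derivation of length at most $i$ such that each of $\sigma_1,\dots,\sigma_i$ is equivalent to a renaming of an entry. For $i=1$ take the derivation $\Leaf$. For $i>1$ there are two cases, and both use Lemma~\ref{lem:equiv}.
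\begin{enumerate}
\item If $\sigma_i=a(\sigma_h)$ and $\sigma_h\approx\pi\tau_j$, put $\eta=(\pi^{-1}a)(\tau_j)$.
\item If $\sigma_i=\sigma_h\oplus\sigma_g$, with $\sigma_h\approx\pi\tau_j$ and $\sigma_g\approx\pi'\tau_l$, put $\eta=\tau_j\oplus\pi^{-1}\pi'\tau_l$.
\end{enumerate}
In either case $\eta$ is a legal term and $\sigma_i\approx\pi\eta$. Choose a permutation $\psi$ such that $\psi\eta$ is canonical. If some entry $\tau$ has the same state as $\psi\eta$, then $\psi\eta\approx\tau$ and we append nothing. Otherwise we append $\tau=\psi\eta$. In both situations $\sigma_i\approx\pi\psi^{-1}\tau$, as required.

At the end, $\sigma$ is equivalent to a renaming of some entry $\tau_j$. The trivial context shows that $\G(\tau_j)\notin\GG(\D)$. Hence $\tau_0,\dots,\tau_j$ is a refutation.
\end{proof}

The same induction shows that, if no entry can be appended to a derivation, then every term is equivalent to a renaming of an entry. When $\W$ is finite, appending entries for as long as possible therefore decides whether a counterexample exists.

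We now compare with~\cite[Section~5]{OU}. There a \emph{witness action} $\rho(f,w)$ renames the labels mentioned in a witness $w$ along a partial injection $f$. It depends only on the values of $f$ on those labels, respects composition and inverses, preserves finality, and commutes with the transitions. In an \emph{interface-respecting} core, the witnesses of a term mention only labels of its bag. The canonical form of a state $(b,S)$ is the least pair $(f(b),\rho(f,S))$. Refutations are sequences of canonical states that follow the rules of Definition~\ref{def:ref}, with partial injections acting through $\rho$ in place of permutations.

\begin{proposition}\label{prop:recover}
If $\D$ is interface-respecting and has identity cleaning and a witness action $\rho$, then for all $\tau$ and $\pi$,
\begin{equation}\label{eq:equivariant}
\st(\pi\tau)=\bigl(\pi(B(\tau)),\,\rho(\pi,\Gamma(\tau))\bigr).
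\end{equation}
Consequently, Theorem~\ref{thm:canon} implies the main theorem of~\cite{OU}.
\end{proposition}
\begin{proof}
Initial witnesses mention no labels, so $\rho(\pi,\cdot)$ fixes them. Since $\rho$ commutes with the transitions and cleaning is the identity, \eqref{eq:equivariant} follows by induction on $\tau$.

Every injection defined on a bag extends to a permutation, so $\can(\tau)$ is the canonical form of $\st(\tau)$ in the sense of~\cite{OU}. Canonical terms with bags of equal size have equal bags, so the permutation $\pi'$ in a join permutes the common bag. Thus the states of a refutation in our sense form a refutation in theirs. Conversely, take a refutation in their sense, extend its injections to permutations, and apply its rules to terms. By~\eqref{eq:equivariant} the resulting terms have the prescribed states, so the last one is rejected.
\end{proof}

\section{Saturation}
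\label{sec:saturation}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\D_1,\D_2$ be coherent cores with identity cleaning and bit-length $\beta$ at width $k$. Suppose that $P_1=\GG(\D_1)$ is closed under duplication and that $P_2=\GG(\D_2)$ is hereditary.
\begin{enumerate}
\item Algorithm~\ref{alg:sat} decides in time $2^{O(\beta+k)}$ whether every simple graph of treewidth at most $k$ in $P_1$ belongs to $P_2$. If not, it returns a term with $2^{O(\beta+k)}$ distinct subterms whose graph is a counterexample.
\item Let $\D$ be any coherent core defining $(\Simple\wedge P_1)\rightarrow P_2$. Some graph of treewidth at most $k$ lies outside $\GG(\D)$ if and only if there is a canonized $(k,\D)$-refutation of length $2^{O(\beta+k)}$.
\end{enumerate}
\end{theorem}

We keep these hypotheses for the whole section. Let $\Gamma_i$ and $\W_i$ refer to $\D_i$, and put $M=|\W_1|$ and $N=|\W_2|$. Both numbers are less than $2^{\beta+1}$, and we may assume that they are positive.

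The two hypotheses play different roles. Closure under duplication lets us repeat the branches of a counterexample until a run of $\D_1$ revisits a witness. The branches then lie on closed walks, which can be traversed again without affecting the premise. Heredity ensures that such traversals only make the conclusion harder to satisfy, and we show that it can become strictly harder at most $N$ times.

\subsection{Lean Terms and Combs}

We first postpone each edge until one of its ends is forgotten. For $b\subseteq[k+1]$, let $E_b$ be the term that introduces the labels of $b$ in increasing order and has no edges. A \emph{step} is a tuple $o=(c,u,A,b)$ with $u\in c\subseteq[k+1]$ and $A\subseteq c\setminus\{u\}\subseteq b\subseteq[k+1]$. For a term $\tau$ with bag $c$, the term $o(\tau)$ is obtained by introducing an edge $\{u,v\}$ for each $v\in A$, forgetting $u$, and then introducing the labels of $b\setminus(c\setminus\{u\})$. Its bag is $b$. There are at most $(k+1)8^{k+1}$ steps, each consisting of at most $2k+2$ instructions.

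A term is \emph{lean} if it is generated from the terms $E_b$ by steps and joins. A context is \emph{lean} if it is generated from its hole by steps and by joins with lean terms. By induction, the graph of a lean term is simple, and its active vertices are pairwise nonadjacent.

For lean terms with the same bag, write $\sigma\hookrightarrow\tau$ if $\G(\sigma)$ is isomorphic to an induced subgraph of $\G(\tau)$ by a map that preserves names. Since active vertices are nonadjacent, we have
\[
E_{B(\tau)}\hookrightarrow\tau,\qquad \sigma\hookrightarrow\sigma\oplus\tau,\qquad \tau\hookrightarrow\sigma\oplus\tau .
\]
Moreover, $\sigma\hookrightarrow\tau$ implies $C[\sigma]\hookrightarrow C[\tau]$ for every lean context $C$, because the context adds no edge at an inactive vertex of $\tau$.

\begin{definition}[Combs and Blow-Ups]
A \emph{comb} is a lean term
\[
\tau=E_b\oplus o_1(\tau_1)\oplus\dots\oplus o_m(\tau_m),\qquad m\ge 0,
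\]
where the $o_i$ are steps and the $\tau_i$ are combs. Its \emph{blow-up} $\tau^*$ consists of $E_b$ followed by $M$ consecutive copies of the block $\oplus\, o_1(\tau_1^*)\oplus\dots\oplus o_m(\tau_m^*)$, associated to the left.
\end{definition}

\begin{lemma}\label{lem:comb}
Every simple graph of treewidth at most $k$ is isomorphic to the graph of a comb with empty bag.
\end{lemma}
\begin{proof}
For a term $\sigma$ with a simple graph, let $\G^\circ(\sigma)$ be $\G(\sigma)$ without the edges that have two active ends. We show by induction that some comb constructs $\G^\circ(\sigma)$ with the same names.

For $\Leaf$ take $E_\emptyset$. The instruction $\IE{u,v}$ does not change $\G^\circ$. For $\IV{u}$, replace $b$ by $b\cup\{u\}$ in the term $E_b$ and in the last coordinate of $o_1,\dots,o_m$. For a join, concatenate the two lists of branches. For $\FV{u}$, let $\tau$ be the comb of the child and $b$ its bag. Let $A$ be the set of labels of the active neighbors of the vertex named $u$ in the graph of the child. Take $E_{b\setminus\{u\}}\oplus o(\tau)$ with $o=(b,u,A,b\setminus\{u\})$.

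Now represent the given graph by a term (Lemma~\ref{lem:tw}) and forget all labels at the root. For this term, $\G^\circ=\G$.
\end{proof}

\begin{lemma}\label{lem:blowup}
Let $\tau$ be a comb and $C$ a lean context. If $\G(C[\tau])\in P_1$, then $\G(C[\tau^*])\in P_1$.
\end{lemma}
\begin{proof}
We use induction on $\tau$. Each $\tau_i$ occurs in $C[\tau]$ inside a lean context. Replacing the $\tau_i$ by their blow-ups one at a time, we obtain $\G(C[\tau'])\in P_1$, where $\tau'=E_b\oplus o_1(\tau_1^*)\oplus\dots\oplus o_m(\tau_m^*)$.

Let $X$ be the set of inactive vertices of $\G(\tau')$. The edges of $\G(C[\tau'])$ that meet $X$ are exactly the edges constructed by $\tau'$. Appending one more copy of the block therefore has the same effect as duplicating $X$. The new copy has no neighbors in $X$, so the same holds for each later copy. After $M-1$ duplications we obtain $\G(C[\tau^*])$.
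\end{proof}

\subsection{Dominance}

For a lean term $\tau$, let $L(\tau)$ be the set of lean contexts $C$ with $\G(C[\tau])\in P_2$. For lean terms with the same bag, write $\sigma\sqsubseteq\tau$ if $L(\tau)\subseteq L(\sigma)$. Thus $\tau$ violates the conclusion in every lean context in which $\sigma$ does. This preorder is used only in the analysis and is never computed.

\begin{lemma}\label{lem:dom}
The preorder $\sqsubseteq$ has the following properties.
\begin{enumerate}
\item If $\sigma\hookrightarrow\tau$, then $\sigma\sqsubseteq\tau$.
\item If $\sigma\sqsubseteq\tau$, then $C[\sigma]\sqsubseteq C[\tau]$ for every lean context $C$.
\item In any sequence $\tau_0\sqsubseteq\tau_1\sqsubseteq\cdots$, at most $N$ indices $i$ satisfy $L(\tau_{i+1})\neq L(\tau_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\sigma\hookrightarrow\tau$, then $\G(C[\sigma])$ is an induced subgraph of the simple graph $\G(C[\tau])$ for every lean $C$. Heredity gives the first item. The second holds because lean contexts compose.

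For the third, fix the common bag $b$. For $w\in\W_2$, let $L_w$ be the set of lean contexts with a hole of bag $b$ that have a run of $\D_2$ with $w$ at the hole and a final witness at the root. By coherence and identity cleaning,
\[
L(\tau)=\bigcup_{w\in\Gamma_2(\tau)}L_w .
\]
Put $U(\tau)=\{w\in\W_2: L_w\subseteq L(\tau)\}$. This set contains $\Gamma_2(\tau)$, so $L(\tau)=\bigcup_{w\in U(\tau)}L_w$. Hence $U(\tau_{i+1})\subseteq U(\tau_i)$, and the inclusion is strict whenever $L(\tau_{i+1})\ne L(\tau_i)$. A subset of $\W_2$ can shrink at most $N$ times.
\end{proof}

\subsection{Saturation Algorithm}

A lean term $\tau$ \emph{realizes} a pair $(b,w)$ if $B(\tau)=b$ and $w\in\Gamma_1(\tau)$. A \emph{slot} is a pair realized by some lean term. It is \emph{final} if its witness is final. Let $n\le 2^{k+1}M$ be the number of slots.

For a step $o=(c,u,A,b)$ and a slot $y=(c,w)$, let $o(y)$ be the set of pairs $(b,w')$ such that the transitions of $\D_1$ along $o$ can lead from $w$ to $w'$. The \emph{join digraph} has the slots as its vertices. It has an arc from $(b,w)$ to $(b,w')$, \emph{marked} by the slot $(b,w'')$, whenever $w'\in\JoinOp(w,w'')$. Walks in this digraph may have length zero, and they preserve the bag.

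Since $\D_1$ has identity cleaning, the following two facts hold. The term $o(\tau)$ realizes $x$ exactly when $\tau$ realizes some $y$ with $x\in o(y)$. The term $\sigma\oplus\tau$ realizes $t'$ exactly when there is an arc into $t'$ whose tail is realized by $\sigma$ and whose mark is realized by $\tau$.

We can therefore compute all slots by starting from those realized by the terms $E_b$ and closing under steps and joins. When a slot $x$ is first found, we record a lean term $\seed(x)$ that realizes it. This term is some $E_b$, or it is obtained from earlier seeds by one step or one join. For a walk $\omega$ with marks $x_1,\dots,x_p$, put
\[
\tau\cdot\omega=\tau\oplus\seed(x_1)\oplus\dots\oplus\seed(x_p).
\]
If $\tau$ realizes the start of $\omega$, then $\tau\cdot\omega$ realizes its end, and $\tau\hookrightarrow\tau\cdot\omega$.

\begin{definition}[Links]\label{def:link}
Let $s,t$ be slots and let $o$ be a step. The triple $(s,o,t)$ is a \emph{link} if there are slots $y$ and $x\in o(y)$ such that $y$ is reachable from $s$, and some closed walk through $t$ uses an arc marked $x$.
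\end{definition}

For each link we fix such $y$ and $x$, an arc $t'\to t''$ marked $x$ on the closed walk, and shortest walks $\omega_1$ from $s$ to $y$, $\omega_2$ from $t$ to $t'$, and $\omega_3$ from $t''$ to $t$.

\begin{algorithm}[H]
\caption{Saturation}\label{alg:sat}
Compute the slots, their seeds, the join digraph, and the links\;
\lForEach{slot $t$}{$T(t)\gets\seed(t)$}
\For{$\mathit{round}=1,\dots,nN+1$}{
  \ForEach{link $(s,o,t)$, with its walks $\omega_1,\omega_2,\omega_3$}{
    $T(t)\gets\bigl((T(t)\cdot\omega_2)\oplus o(T(s)\cdot\omega_1)\bigr)\cdot\omega_3$\;
  }
}
\ForEach{slot $t$ with empty bag from which a final slot is reachable}{
  Let $\omega$ be a shortest walk from $t$ to a final slot\;
  \lIf{$\D_2$ rejects $T(t)\cdot\omega$}{\Return $T(t)\cdot\omega$}
}
\Return ``Inclusion Holds''\;
\end{algorithm}

Terms are stored as a directed acyclic graph with shared subterms. The set $\Gamma_2$ is computed once for each new node.

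\subsection{Correctness}

\begin{lemma}\label{lem:invariant}
At all times, $T(t)$ is lean and realizes $t$. An update along $(s,o,t)$ produces a term $\tau$ with $T(t)\oplus o(T(s))\hookrightarrow\tau$, where $T$ is the table before the update.
\end{lemma}
\begin{proof}
The first claim holds for the seeds. In an update, $T(s)\cdot\omega_1$ realizes $y$, so its image under $o$ realizes $x$. The term $T(t)\cdot\omega_2$ realizes $t'$. Their join thus realizes $t''$, and following $\omega_3$ gives a term that realizes $t$. For the second claim, use $\sigma\hookrightarrow\sigma\cdot\omega$ for each of the three walks, together with the compatibility of $\hookrightarrow$ with lean contexts.
\end{proof}

\begin{lemma}[Stabilization]\label{lem:stable}
There is a round such that the table $T_0$ at its start satisfies
\begin{equation}\label{eq:stable}
T_0(t)\oplus o(T_0(s))\sqsubseteq T_0(t)\qquad\text{for every link }(s,o,t).
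\end{equation}
Every later value of $T(t)$ satisfies $T_0(t)\sqsubseteq T(t)$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:invariant} and~\ref{lem:dom}, the successive values of each $T(t)$ increase with respect to $\sqsubseteq$, and $L(T(t))$ changes at most $N$ times. So at most $nN$ updates in total change a set $L(T(t))$, and some round contains no such update. Let $T_0$ be the table at the start of that round.

Consider the update along $(s,o,t)$ in this round. Let $T$ be the table just before it and $\tau$ the new term. Then
\[
T_0(t)\oplus o(T_0(s))\ \sqsubseteq\ T(t)\oplus o(T(s))\ \sqsubseteq\ \tau\ \sqsubseteq\ T_0(t).
\]
The first relation follows from Lemma~\ref{lem:dom}(2), the second from Lemmas~\ref{lem:invariant} and~\ref{lem:dom}(1), and the third from the choice of the round.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
Let $\tau$ be a comb and let $y$ be a slot realized by $\tau^*$. Then there is a slot $t$ such that $y$ is reachable from $t$ and $\tau\sqsubseteq T_0(t)$.
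\end{lemma}
\begin{proof}
We use induction on $\tau=E_b\oplus o_1(\tau_1)\oplus\dots\oplus o_m(\tau_m)$. If $m=0$, take $t=y$ and use $E_b\hookrightarrow T_0(y)$.

Suppose that $m\ge1$, and fix a run of $\D_1$ on $\tau^*$ that ends in the witness of $y$. Along the $Mm$ outer joins of $\tau^*$, this run traces a walk in the join digraph that ends in $y$. Let $t_i$ be the slot reached after $i$ blocks, for $0\le i\le M$. At most $M$ slots have bag $b$, so $t_i=t_j$ for some $i<j$. Call this slot $t$. Then $y$ is reachable from $t$, and there is a closed walk through $t$ that contains a whole block.

For $l\in[m]$, let $x_l$ be the mark of the $l$-th arc of this block. It is realized by $o_l(\tau_l^*)$, so $x_l\in o_l(y_l)$ for a slot $y_l$ realized by $\tau_l^*$. By induction there is a slot $s_l$ such that $y_l$ is reachable from $s_l$ and $\tau_l\sqsubseteq T_0(s_l)$. By Definition~\ref{def:link}, the triple $(s_l,o_l,t)$ is a link.

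Put $\sigma_0=E_b$ and $\sigma_l=\sigma_{l-1}\oplus o_l(\tau_l)$. We have $\sigma_0\sqsubseteq T_0(t)$. If $\sigma_{l-1}\sqsubseteq T_0(t)$, then Lemma~\ref{lem:dom}(2) and~\eqref{eq:stable} give
\[
\sigma_l\ \sqsubseteq\ T_0(t)\oplus o_l(T_0(s_l))\ \sqsubseteq\ T_0(t).
\]
Hence $\tau=\sigma_m\sqsubseteq T_0(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Soundness.} A returned term is lean, realizes a final slot, and is rejected by $\D_2$. Its graph is therefore simple, has treewidth at most $k$, and lies in $P_1\setminus P_2$.

\emph{Completeness.} Let $G\in P_1\setminus P_2$ be simple and of treewidth at most $k$. By Lemma~\ref{lem:comb}, we have $G\cong\G(\tau)$ for a comb $\tau$ with empty bag. Lemma~\ref{lem:blowup} gives $\G(\tau^*)\in P_1$, so $\tau^*$ realizes a final slot $y$. Let $t$ be the slot given by Lemma~\ref{lem:cover}. It has empty bag and reaches a final slot, so the last loop of the algorithm considers it, unless a term has already been returned. For the walk $\omega$ chosen there,
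\[
\tau\ \sqsubseteq\ T_0(t)\ \sqsubseteq\ T(t)\ \sqsubseteq\ T(t)\cdot\omega .
\]
The trivial context does not belong to $L(\tau)$, so it does not belong to $L(T(t)\cdot\omega)$. Thus $\D_2$ rejects $T(t)\cdot\omega$, and the algorithm returns it.

\emph{Complexity.} The slots, seeds and links are found by closure and reachability computations on objects of size $2^{O(\beta+k)}$. The seeds use $O(n(k+1))$ nodes in total. There are at most $n^2(k+1)8^{k+1}$ links and $nN+1$ rounds. Each update creates $O(n+k)$ nodes, because shortest walks have fewer than $n$ arcs, and the last loop creates at most $n^2$ nodes. Altogether there are $2^{O(\beta+k)}$ nodes. Computing $\Gamma_2$ at one node takes at most $N^2$ transitions. This proves the first item.

For the second item, a counterexample yields a returned term with $2^{O(\beta+k)}$ distinct subterms, and $\D$ rejects this term by coherence. Both directions now follow from Theorem~\ref{thm:canon}.
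\end{proof}

A term with $s$ distinct subterms has at most $2^s$ nodes. Under the hypotheses of Theorem~\ref{thm:main}, a smallest counterexample therefore has $2^{2^{O(\beta+k)}}$ vertices. The general bound of~\cite{OV} is doubly exponential in $\beta$ for the height of the term, and hence triply exponential for the number of vertices.

\section{Coloring Conjectures Parameterized by Treewidth}
\label{sec:apps}

We first apply Theorem~\ref{thm:main} to Boolean combinations, the form in which conjectures are given in~\cite{OV,OU}. Properties closed under inverse homomorphisms include $H$-colorability and fixed upper bounds on the clique number and on the chromatic and circular chromatic numbers.

\begin{corollary}\label{cor:boolean}
Let $Q_1,\dots,Q_\ell$ be closed under inverse homomorphisms, and let each have a coherent core with identity cleaning and bit-length $\beta$ at width $k$. Any Boolean combination of them can be tested on the simple graphs of treewidth at most $k$ in time $2^{O(\ell\beta+k)}$.
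\end{corollary}
\begin{proof}
Write the combination as a conjunction of at most $2^\ell$ clauses $\bigwedge_{i\in I}Q_i\rightarrow\bigvee_{i\notin I}Q_i$. Each premise is closed under duplication, each conclusion is hereditary, and both have cores of bit-length $O(\ell\beta)$. Apply Theorem~\ref{thm:main} to each clause.
\end{proof}

\begin{corollary}\label{cor:clique}
Let $t\ge2$, and let $Q$ be a hereditary property with a coherent core that has identity cleaning and bit-length $\beta$ at width $k$. One can decide in time $2^{O(\beta+k^2)}$ whether every simple $K_t$-free graph of treewidth at most $k$ belongs to $Q$.
\end{corollary}
\begin{proof}
Being $K_t$-free is closed under inverse homomorphisms, so it suffices to give a core of bit-length $O(k^2)$. A witness is a simple $K_t$-free graph on a set of labels. All witnesses are final, and the empty graph is the initial one. Introducing a vertex extends the witness in all $K_t$-free ways, and forgetting a vertex deletes it. Introducing an edge keeps the witness if it contains that edge, and discards it otherwise. A join keeps a witness if it is the same on both sides.

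If $\G(\tau)$ is $K_t$-free, the simple graphs that it induces on the sets of active vertices form a run. Conversely, consider any run. The nodes at which two given vertices are both active form a subtree, and their adjacency in the witness is constant on this subtree. So vertices adjacent in $\G(\tau)$ are adjacent in every witness that contains both. Every clique of $\G(\tau)$ is active at some node, and hence has fewer than $t$ vertices.
\end{proof}

The core for $r$-colorability in~\cite[Section~4]{OU} is coherent, has identity cleaning, and has bit-length $O(k\log(r+1))$. Only $r\le k+1$ is of interest, so Corollary~\ref{cor:clique} gives time $2^{O(k^2)}$. The corollary applies equally to cores whose join merges different witnesses, such as the usual connectivity tables for partitions into induced forests.

We now compare with the search of~\cite{OU} on the following true statement.

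\begin{theorem}[\cite{DK}]\label{thm:DK}
For $k\ge1$, every triangle-free graph of treewidth at most $k$ is $\lceil(k+3)/2\rceil$-colorable.
\end{theorem}

\begin{theorem}\label{thm:separation}
Let $k\ge3$ and $r=\lceil(k+3)/2\rceil$, and let $\D$ be any coherent core for $r$-colorability. Suppose that a set $\mathcal S$ of states contains, for every join-free term $\tau$ with a simple bipartite graph, the state of some renaming of $\tau$. Then
\[
|\mathcal S|\ \ge\ \frac{2^{\binom{k}{r}/k}}{(k+1)!}\ =\ 2^{\Omega(2^k/k^{3/2})}.
\]
\end{theorem}
\begin{proof}
Following Graham and Sloane~\cite{GS}, group the $r$-subsets of $[k]$ by their sums modulo $k$, and let $\mathcal C$ be a largest group. Then $|\mathcal C|\ge\binom kr/k$, and no member of $\mathcal C$ arises from another by exchanging one element.

For $\mathcal A\subseteq\mathcal C$, let $\tau_{\mathcal A}$ be the following join-free term with bag $[k]$. It introduces the labels $1,\dots,k$. Then, for each $A\in\mathcal A$, it introduces the label $k+1$, makes this vertex adjacent to the vertices named by $A$, and forgets it. The resulting graph is simple and bipartite.

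Fix $A\in\mathcal C$ and $a\in A$. Partition $[k]$ into $r$ cells, namely the singletons of $A\setminus\{a\}$ and one cell containing all other labels. Let $C_A$ be the context that adds an edge between every two labels in different cells. Any $r$-coloring of $\G(C_A[\tau_{\mathcal A}])$ induces exactly this partition on $[k]$. Such a coloring of $[k]$ extends to the inactive vertices if and only if no member of $\mathcal A$ meets all cells. The $r$-sets meeting all cells have the form $(A\setminus\{a\})\cup\{x\}$, and the only one in $\mathcal C$ is $A$. Therefore
\[
\G(C_A[\tau_{\mathcal A}])\text{ is $r$-colorable}\quad\Longleftrightarrow\quad A\notin\mathcal A .
\]
So the terms $\tau_{\mathcal A}$ are pairwise inequivalent under $\approx$.

For each $\mathcal A$, choose $\pi_{\mathcal A}$ with $\st(\pi_{\mathcal A}\tau_{\mathcal A})\in\mathcal S$. By Lemma~\ref{lem:equiv}, the pair $(\pi_{\mathcal A},\st(\pi_{\mathcal A}\tau_{\mathcal A}))$ determines $\mathcal A$. Hence $2^{|\mathcal C|}\le(k+1)!\,|\mathcal S|$. Finally, $\binom kr=\Theta(2^k/\sqrt k)$ because $|r-k/2|\le2$.
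\end{proof}

On the statement of Theorem~\ref{thm:DK}, the canonized and pruned search of~\cite[Section~6.2]{OU} finds no counterexample and so runs to exhaustion. By its completeness proof and~\eqref{eq:equivariant}, it then holds the state of a renaming of every term whose graph is simple and triangle-free. Theorem~\ref{thm:separation} applies to the coloring components of these states. That search therefore stores doubly exponentially many states, while Algorithm~\ref{alg:sat} finishes in time $2^{O(k^2)}$.

\section{Lower Bounds}
\label{sec:lower}

The limits of Theorem~\ref{thm:main} are already visible at width one.

\begin{lemma}\label{lem:height}
Let $k=1$. If $\G(\tau)$ contains a path with $L$ edges, then $\tau$ has height at least $(L-1)/4$.
\end{lemma}
\begin{proof}
Let $x_0,\dots,x_L$ be the path, and let $Z_i$ be the subtree of nodes at which $x_i$ is active. Consecutive subtrees intersect, and each node lies in at most two of them. Let $\Pi$ be a path in the tree from $Z_0$ to $Z_L$.

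Suppose that some $Z_i$ misses $\Pi$, and let $z$ be the node of $Z_i$ closest to $\Pi$. The subtrees $\bigcup_{j<i}Z_j$ and $\bigcup_{j>i}Z_j$ each meet both $Z_i$ and $\Pi$, so both contain $z$. Then three vertices are active at $z$, which is impossible. So every $Z_i$ meets $\Pi$. If $h$ is the height, then $\Pi$ has at most $2h+1$ nodes, and $L+1\le2(2h+1)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For each $n\ge7$ and each case below, there are properties $P_1,P_2$ with coherent cores that have identity cleaning and bit-length $O(\log n)$ at width $1$. The statement $(\Simple\wedge P_1)\rightarrow P_2$ fails at treewidth $1$, and for every coherent core $\D$ defining it, each canonized $(1,\D)$-refutation has the stated length.
\begin{enumerate}
\item $P_1$ contains all graphs, $P_2$ is closed under subgraphs, and the length is $\Omega(n)$.
\item $P_1$ and $P_2$ are both closed under subgraphs, and the length is $2^{\Omega(n)}$.
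\item $P_1$ contains all graphs, and the length is $2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The entry $\tau_i$ of a derivation has height at most $i$. By Lemma~\ref{lem:height}, it is enough to force a long path in every counterexample of treewidth at most $1$.

\emph{Case 1.} Let $P_2$ consist of the graphs whose vertices can be given levels in $[n]$ so that each edge joins consecutive levels and each vertex has at most one edge to a higher level. This property is closed under subgraphs. A witness records, for each active vertex, its level and whether its upward edge has been introduced. Introducing an edge checks and updates these data. A join requires equal levels and allows at most one side to supply each upward edge. This gives a coherent core of bit-length $O(\log n)$ at width $1$.

A path with $2n-1$ edges is a counterexample, since the levels along a path have no interior local minimum. A forest without a path of $n$ edges lies in $P_2$, as we can root each component at level $n$. So every counterexample of treewidth at most $1$ has a path with $n$ edges.

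\emph{Case 2.} Let $F$ consist of the forests with maximum degree at most $3$ and at most two vertices of degree $3$. For $p\ge2$, let $Q_p$ consist of the members of $F$ in which no two distinct vertices of degree $3$ are joined by a path of length divisible by $p$. Put $P_1=F$ and $P_2=Q_2\vee\dots\vee Q_n$. These properties are closed under subgraphs. The counterexamples are exactly the members of $F$ with two vertices of degree $3$ joined by a path whose length is a positive multiple of $\mathrm{lcm}(1,\dots,n)$. This number is at least $2^n$ for $n\ge7$~\cite{Nair}.

It remains to construct the cores. Fix $p$. We \emph{reduce} a member of $F$ with named vertices by applying two rules for as long as possible. The first deletes a component that has no active vertex and no vertex of degree $3$. The second takes a path with $2p$ edges whose interior vertices are inactive and of degree $2$, and replaces it by a path with $p$ edges. Neither rule changes membership in $F$ or in $Q_p$, in any context.

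A witness is either the isomorphism type of a reduced graph with its names, or a symbol $\bot$. The empty graph is the initial witness. A transition executes its instruction on the reduced graphs. It returns $\bot$ if an argument is $\bot$ or the result lies outside $F$, and otherwise it returns the reduced result. Declaring the members of $Q_p$ final gives a coherent core for $Q_p$. Declaring all witnesses except $\bot$ final gives one for $F$.

At width $1$, a reduced graph has at most four vertices that are active or have degree $3$, and every component contains one of them. The rest of the graph consists of at most twelve paths, each with fewer than $2p$ edges. So a witness can be encoded with $O(\log p)$ bits. The disjoint union of the cores for $Q_2,\dots,Q_n$ defines $P_2$ and has bit-length $O(\log n)$.

\emph{Case 3.} Take the conclusion $\neg F\vee Q_2\vee\dots\vee Q_n$. Its core is the one from Case~2 with $\bot$ declared final as well. The counterexamples are the same as in Case~2.
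\end{proof}

Case~1 shows that length $2^{\Omega(\beta)}$ is necessary in Theorem~\ref{thm:main}. Cases~2 and~3 give length $2^{2^{\Omega(\beta)}}$ when closure under duplication, respectively heredity, is removed. In particular, the subgraph-closed premises used for early pruning in~\cite{OU} do not suffice for a single-exponential bound, even if the conclusion is subgraph-closed too.

\section{Conclusion}

We have shown that canonization preserves provability for every coherent core. For implications on simple graphs with a duplication-closed premise and a hereditary conclusion, both given by coherent cores with identity cleaning, we have also reduced the search and the refutations from doubly to singly exponential size.

Our results are theoretical, and we have not implemented saturation. The algorithm uses joins in an essential way, so it does not decide the same questions for pathwidth. It also remains open whether particular degree-bounded statements, such as Reed's conjecture for triangle-free graphs, have a single-exponential test of this kind. By Theorem~\ref{thm:lower}, a corresponding bound on refutation length would have to use more than closure under subgraphs.

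\end{document}
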